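# Learning the Noise in Typed Worlds: The Horizon Exponent Is 2 in the Plane and 20/7 in Space

Claude

*Autonomous unpublished manuscript*

## Abstract

In a typed Gaussian world, each region of the state space has its own unknown noise covariance. We ask how many samples per type–action pair are needed for an $\epsilon$-optimal policy when the offsets are zero, so that only the noise must be learned. Let $H=1/(1-\gamma)$. The analysis of CORL uses order $H^4/\epsilon^2$ samples, and later simulation arguments give $H^3/\epsilon^2$. We prove that the answer depends on the dimension $d$: it is $\Theta(H^2/\epsilon^2)$ for $d\le2$, whereas for $d\ge3$ the best exponent of $H$ valid for all bounded condition numbers is exactly $3-1/(2d+1)$. The lower bound uses two actions and a fixed number of diagonal covariances, arranged as nested counters that amplify a small error in the variances.

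## 1 INTRODUCTION

Model-based reinforcement learning (RL) algorithms must decide when a model is accurate enough to plan with. In continuous worlds, the answer can depend on the geometry of the state space as well as on the number of parameters.

Brunskill et al. (2008, 2009) studied worlds in which each state has a "type", such as the terrain under a robot, and a transition adds an offset and Gaussian noise determined by the type and the action. Unlike earlier learners for Gaussian dynamics, their algorithm CORL estimates the covariances, on the grounds that the noise may be what separates one type from another. We isolate this feature by setting the offsets to zero:

$$s'=s+\varepsilon,\qquad \varepsilon\sim\mathcal N(0,\Sigma(s,a)),\tag{1}$$

where $\Sigma(s,a)$ depends on $s$ only through its type.

One might expect a one percent error in the variances to change values by about one percent of their range, whatever the horizon. We prove that this is true on the line and in the plane, for every arrangement of the types. In three dimensions it is false. There, the types can form tracks that pass over one another, and the tracks can magnify the error by a factor of nearly $H^{3/7}$. We also prove that no arrangement does worse, up to logarithms. The resulting horizon exponents for $d=1,2,3,4,5,\dots$ are

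$$2,\quad 2,\quad \tfrac{20}{7},\quad \tfrac{26}{9},\quad \tfrac{32}{11},\quad\dots$$

## 2 A LEARNER FOR TYPED NOISE

We first fix notation and then give the learner used for the upper bounds.

### 2.1 BACKGROUND

The world is a discounted Markov decision process (MDP) on $\mathbb R^d$ with dynamics (1), a finite action set $A$, and $N_T$ types. The type map and the reward $R\in[0,1]$ are known measurable functions. Write $K=N_T|A|$ and $H=1/(1-\gamma)\ge2$. Values $V^\pi(s)=\mathbf E\sum_t\gamma^tR(s_t)$ lie in $[0,H]$. After scaling the smallest standard deviation to one, the unknown covariances belong to

$$\mathcal C_\kappa=\{\Sigma:I\preceq\Sigma\preceq\kappa I\}.$$

We write $G_\Sigma f(x)=\mathbf Ef(x+\varepsilon)$ for $\varepsilon\sim\mathcal N(0,\Sigma)$. Matrix norms are Frobenius norms.

### 2.2 ALGORITHM

The learner is CORL's estimation step with the offsets fixed at zero, followed by exact planning.

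**Algorithm 1**

1. For each type–action pair, average $(s'-s)(s'-s)^T$ over $N$ observed transitions.
2. Project each average onto $\mathcal C_\kappa$.
3. Return an optimal stationary policy of the estimated MDP.

## 3 LEARNING COMPLEXITY

Our main criterion is the number $N$ of samples per pair needed to return an $\epsilon$-optimal policy with probability $1-\delta$. It corresponds to the threshold $N_{at}$ at which CORL declares a pair known. Our lower bounds also hold for the criterion of Kakade (2003), which counts the timesteps at which an online learner is not $\epsilon$-optimal.

Brunskill et al. (2008) take $N_{at}$ of order $H^4/\epsilon^2$. Comparing the laws of whole trajectories shows that a parameter error $\Delta$ changes values by $O(\Delta H^{3/2})$; Kakade et al. (2020) prove a bound of this form for errors in the mean. This gives $H^3/\epsilon^2$, which is also the minimax rate per pair in finite MDPs (Azar et al., 2013). We know of no earlier improvement on this exponent for (1), nor of a matching lower bound.

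The closest mathematical work concerns elliptic equations with measurable coefficients. Planar solutions have square-integrable Hessians, by an argument of Bernstein (see Talenti, 1966). For $d\ge3$, multiscale constructions of Nadirashvili (1997) and Safonov (1999) show that the associated diffusion need not be unique, and Le et al. (2026) show that interior $W^{1,1}$ estimates fail. The idea that nested structure causes instability from dimension three onward comes from this literature. What we need, and determine here, is the sharp rate of instability when Gaussian steps impose a smallest scale.

Propositions 4.1 and 4.2 bound the effect of covariance errors. Lemmas 4.3 and 4.4 build the hard world, and Lemma 4.5 and Proposition 4.6 measure its amplification. Lemma 4.7 turns amplification into a lower bound, and Theorem 4.8 collects the results.

## 4 ANALYSIS

Outside Sections 4.3–4.5, the positive constants $c,C$ depend only on $d$ and $\kappa$.

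### 4.1 MODEL ACCURACY

A stationary policy induces a covariance field $\Sigma(x)\in\mathcal C_\kappa$ and a transition operator $Pf(x)=G_{\Sigma(x)}f(x)$. Its normalized value $u=V/H$ satisfies

$$0\le u\le1,\qquad |u-Pu|\le1/H.\tag{2}$$

Define the *sensitivity* of this chain by

$$\mathcal S=\sup_s\mathbf E_s\sum_t\gamma^t\,|D^2G_{\Sigma(s_t)}u(s_t)|,$$

where the covariance is held fixed when differentiating. The derivative of $G_\Sigma f$ in a direction $\dot\Sigma$ is $\frac12\operatorname{tr}(\dot\Sigma D^2G_\Sigma f)$. Given two fields that differ by at most $\Delta$, differentiate $V=(I-\gamma P)^{-1}R$ along the segment between them to obtain

$$\|V-\hat V\|_\infty\le\tfrac12\Delta H\sup\mathcal S,\tag{3}$$

with the supremum over the chains on the segment.

Our first bound applies the convexity method of Aleksandrov and Krylov (see Krylov, 1980) to the pair consisting of the state and its value.

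**Proposition 4.1** *In every dimension, $\mathcal S\le CH^{d/(2d+1)}(\ln eH)^C$.*

**Proof:** Fix $s$, and put $q=\ln eH$ and $\xi(x)=((x-s)/\sqrt H,\,u(x))\in\mathbb R^{d+1}$. For a convex $\Phi$ and a law $\mu$, let

$$J_\Phi(\mu)=\mathbf E_\mu\Phi(\xi)-\Phi(\mathbf E_\mu\xi).$$

If $\mu'\ge c\mu$ as measures, then writing $\mu'$ as a mixture shows $J_\Phi(\mu')\ge cJ_\Phi(\mu)$. By (2), the drift of $\xi(s_t)$ is at most $1/H$ per step. Also $\mathbf E|\xi(s_t)-\xi(s)|\le1+C\sqrt{t/H}$. If $\Phi$ is 2-Lipschitz on $\mathbb R^d\times[0,1]$, summation by parts therefore gives

$$\mathbf E\sum_t\gamma^tJ_\Phi\big(\mathcal N(s_t,\Sigma(s_t))\big)\le C.\tag{4}$$

For a large constant $C_0$, sub-Gaussian tails show that states outside the ball $\mathcal B=B(s,C_0q\sqrt H)$ contribute at most $C$ to the sensitivity. We omit them from the sums below.

Take a $1/q$-net $(x_j,\Sigma_j)$ of $\mathcal B\times\mathcal C_\kappa$, of size $M\le CH^{d/2}q^C$. Let $\mu_j$ be $\mathcal N(x_j,\Sigma_j)$ conditioned on $B(x_j,C_0\sqrt q)$, and let $\delta_j$ be the $L^1(\mu_j)$ distance from $u$ to the affine functions. Assign each $(x,\Sigma(x))$ to a nearest net point $j=j(x)$. On the support of $\mu_j$, the densities of $\mu_j$ and $\mathcal N(x,\Sigma(x))$ agree within constant factors. The best affine fit is bounded by $C(1+|y-x_j|)$, and subtracting it gives

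$$|D^2G_{\Sigma(x)}u(x)|\le Cq\,\delta_j+C/H.\tag{5}$$

Apply (4) to the square of the last coordinate. Since $\delta_j^2\le\operatorname{Var}_{\mu_j}u$,

$$\mathbf E\sum_t\gamma^t\delta_{j(s_t)}^2\le C.\tag{6}$$

Next let $p_j=\mathbf E_{\mu_j}\xi$. By Aurenhammer et al. (1998), there are numbers $b_j$ such that each function $y\cdot p_j-b_j$ attains their common maximum $\psi(y)$ on at least a $1/M$ fraction of the unit ball. Set $\Phi(p)=\sup_{|y|\le1}(y\cdot p-\psi(y))$. This function is convex and 1-Lipschitz, and each subdifferential $\partial\Phi(p_j)$ has volume at least $c/M$.

For $\delta_j>0$, consider the norm $\|y\|_j=\mathbf E_{\mu_j}|y\cdot(\xi-p_j)|$. On its unit ball $|y_{d+1}|\le1/\delta_j$, and each section with $y_{d+1}$ fixed has diameter at most $C\sqrt H$. That ball thus has volume at most $CH^{d/2}/\delta_j$. Comparing volumes, we find $y,y'\in\partial\Phi(p_j)$ with

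$$\|y-y'\|_j\ge c\big(\delta_j/(MH^{d/2})\big)^{1/(d+1)}.$$

The two supporting planes give $J_\Phi(\mu_j)\ge\frac12\|y-y'\|_j$. Hence, by (4),

$$\mathbf E\sum_t\gamma^t\delta_{j(s_t)}^{1/(d+1)}\le Cq^CH^{d/(d+1)}.\tag{7}$$

Hölder's inequality, with weight $(d+1)/(2d+1)$ on (7) and $d/(2d+1)$ on (6), bounds $\mathbf E\sum_t\gamma^t\delta_{j(s_t)}$ by $Cq^CH^{d/(2d+1)}$. Now use (5). □

### 4.2 MODEL ACCURACY IN THE PLANE

Let $\mathcal M^+(A)$ and $\mathcal M^-(A)$ be the maximum and minimum of $\frac12\operatorname{tr}(\Sigma A)$ over $\mathcal C_\kappa$. We use two classical estimates.

- *Weak Harnack inequality* (Caffarelli & Cabré, 1995, Theorem 4.8). There is $p=p(\kappa)>0$ such that, if a continuous $g\ge0$ satisfies $\mathcal M^-(D^2g)\le1$ in the viscosity sense on $B_{4\varrho}$, then its $L^p$ mean on $B_{2\varrho}$ is at most $C(\inf_{B_{2\varrho}}g+\varrho^2)$.
- *Krylov's estimate* (Krylov, 1980, Section 2.2). Run a planar Itô martingale with adapted diffusion matrix in $\mathcal C_\kappa$ until it leaves a disc $B$ of radius $\varrho$. Then $\mathbf E\int|F(X_t)|\,dt\le C\varrho\|F\|_{L^2(B)}$.

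**Proposition 4.2** *If $d\le2$, then $\mathcal S\le C$.*

**Proof:** By adding a dummy coordinate we may assume $d=2$. For $r\ge1$ define

$$\mathcal E_r(x)=\min_{\ell\text{ affine}}\sup_y\frac{|V(y)-\ell(y)|}{(1+|y-x|/r)^3},\qquad \|F\|_*^2=\sup_z\frac1H\int_{B(z,\sqrt H)}|F|^2.$$

Then $\mathcal E_1\le\mathcal E_r\le H$ and $|D^2G_\Sigma V|\le C\mathcal E_1$. Also $\mathcal E_r(x')\le(1+|x-x'|/r)^3\mathcal E_r(x)$. The main task is to prove $\|\mathcal E_1\|_*\le C$.

*Step 1: envelopes.* Put

$$\bar V=1+\max_{\Sigma\in\mathcal C_\kappa}G_\Sigma V,\qquad V^+=\max_{\Sigma\in\mathcal C_\kappa,\ 0\le\tau\le1}(G_{\tau\Sigma}\bar V+\tau).$$

By (2), $V\le\bar V$, so $\bar V\le1+\max_\Sigma G_\Sigma\bar V$. The maximum defining $V^+(x)$ is therefore attained at some $\tau>0$, where the derivative in $\tau$ is nonnegative. Thus at every point $V^+$ is touched from below by a smooth $\phi$ with $\mathcal M^+(D^2\phi)\ge-1$. Moreover, $V^+$ is bounded, Lipschitz and semiconvex.

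Define $V^-$ symmetrically, with minima and reversed signs. Then $V^-\le V\le V^+$. Both constructions commute with adding affine functions, so $V^+-V^-\le C(\mathcal E_1+1)$.

*Step 2: decay.* We claim that for some $\alpha=\alpha(\kappa)>0$,

$$\mathcal E_1\le Cr^{-\alpha}\mathcal E_r+Cr^2.\tag{8}$$

Work at $x=0$, and let $v=V-\ell$ attain $\mathcal E=\mathcal E_r(0)$. Write $\Omega(\varrho)$ for the oscillation of $v$ on $B_\varrho$. Take $\sqrt r\le\varrho\le r$ and $m=\inf_{B_{8\varrho}}v$. By symmetry, assume that $v\ge m+\Omega(8\varrho)/2$ on half of $B_\varrho$.

Gaussian tail bounds show that $V^--\ell-m+2+Ce^{-c\varrho^2}\mathcal E$ is nonnegative on $B_{4\varrho}$. At $y\in B_{2\varrho}$ it is at least $c\int_{B(y,1)}(v-m)$, and hence at least $c\,\Omega(8\varrho)$ on a fixed fraction of $B_{2\varrho}$. The weak Harnack inequality and $V\ge V^-$ give

$$\Omega(\varrho)\le(1-c)\Omega(8\varrho)+C\varrho^2+Ce^{-c\varrho^2}\mathcal E.$$

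Iterating yields $\Omega(\sqrt r)\le Cr^{-\alpha}\mathcal E+Cr^2$. Points with $|y|>\sqrt r$ contribute at most $Cr^{-3/2}\mathcal E$ to $\mathcal E_1(0)$. This proves (8).

*Step 3: a regular approximation.* Let $C_r$ denote constants that may also depend on $r$. Mollifying $\mathcal E_r$ at scale $r$ gives a smooth $\chi$ with

$$V^+-V^-<\chi\le Cr^{-\alpha}\mathcal E_r+C_r,\qquad |D^2\chi|\le Cr^{-2-\alpha}\mathcal E_r.$$

Let $\psi_1=V^+-\chi$ and $\psi_2=V^-+\chi$, so that $\psi_1<\psi_2$. Consider the standard penalized obstacle problem

$$\operatorname{tr}D^2g=k(g-\psi_2)^+-k(\psi_1-g)^+.$$

Semiconvexity and semiconcavity make $\psi_1-C'/k$ a subsolution and $\psi_2+C'/k$ a supersolution, with $C'$ independent of $k$. There is a solution between them, and its Laplacian is bounded by $C'$. A subsequential limit as $k\to\infty$ is a function $g$ in every $W^{2,p}_{\rm loc}$, $p<\infty$, with $\psi_1\le g\le\psi_2$ and $\|D^2g\|_*<\infty$. It is superharmonic where $g<\psi_2$ and subharmonic where $g>\psi_1$. Note that $|g-V|\le\chi$.

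At almost every point where $g=\psi_1$, we have $\operatorname{tr}D^2g\le0$ and, by Step 1, $\mathcal M^+(D^2g)\ge-1-C|D^2\chi|$. The set $g=\psi_2$ is symmetric, and elsewhere $g$ is harmonic. So at almost every point some $\Sigma\in\mathcal C_\kappa$ satisfies

$$|\operatorname{tr}(\Sigma D^2g)|\le C(1+|D^2\chi|).$$

*Step 4: Bernstein's argument.* For symmetric $2\times2$ matrices,

$$(\operatorname{tr}\Sigma A)^2=|\Sigma^{1/2}A\Sigma^{1/2}|^2+2\det\Sigma\det A,$$

which implies $\kappa^{-2}|A|^2\le(\operatorname{tr}\Sigma A)^2-2\det A$. Apply this to the Hessian of $g$ times a cutoff at scale $\sqrt H$. The determinant integrates to zero. Absorbing the gradient terms by interpolation, and using $\|g\|_\infty\le C_rH$, we get

$$\|D^2g\|_*\le Cr^{-2-\alpha}\|\mathcal E_r\|_*+C_r.$$

Let $a_j(x)$ be the $L^2$ mean of $|D^2g|$ on $B(x,2^jr)$. Then $\|a_j\|_*\le\|D^2g\|_*$. By the planar Sobolev inequality, $g$ is within $C4^jr^2a_j(x)$ of an affine function on that disc. Comparing successive affine fits and using $|g-V|\le\chi$ gives

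$$\mathcal E_r\le Cr^2\sum_{j\ge0}2^{-j}a_j+Cr^{-\alpha}\mathcal E_r+C_r.$$

Hence $\|\mathcal E_r\|_*\le Cr^{-\alpha}\|\mathcal E_r\|_*+C_r$. Taking $r$ to be a large constant proves $\|\mathcal E_1\|_*\le C$.

*Step 5: occupation.* Interpolate each Gaussian step by a Brownian path, obtaining an Itô martingale $X$. Slow variation of $\mathcal E_1$ gives $\mathcal E_1(s_t)\le C\,\mathbf E[\int_t^{t+1}\mathcal E_1(X_\tau)\,d\tau\mid s_t]$. By Krylov's estimate, the expected integral of $\mathcal E_1$ until $X$ has moved a distance $\sqrt H$ is at most $CH$. The expected discount over each such move is at most $1-c$. Summing over successive moves gives $\mathbf E\sum_t\gamma^t\mathcal E_1(s_t)\le CH$, and $u=V/H$. □

### 4.3 A COUNTER WITHOUT DRIFT

Now let $d\ge3$. The hard world consists of *coins*: cubes that the walk leaves through either a heads face or a tails face. A large coin tosses smaller coins and records the outcomes on a counter, stopping at $\pm n$. This takes about $n^2$ tosses and magnifies a small bias about $n$ times.

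The counter must be stored in the position of the walk. We store it modulo a period of about $n^{1/d}$ small coins, and each update then adds variance about $n^{1/d}$. The large coin is therefore only about $n^{1+1/(2d)}$ times wider than the small ones. This ratio determines the exponent.

Fix $\eta\in(0,1)$ and a large even $n$. In Sections 4.3–4.5, the constants $c,C$ depend only on $d$, $\eta$ and the order of a moment. Set

$$b=2n+2,\quad B=8b,\quad r=\lceil(2n)^{1/d}\rceil,\quad \lambda=\lceil n^{1+1/(2d)+\eta}\rceil,\quad \Lambda=\lambda B.$$

We first describe an ideal chain on $\mathbb Z^d$, the *blueprint*. Each site has an *axis*, along which the chain takes a fair unit step, as in the balanced walks of Berger and Deuschel (2014). The instruction "move along axis $i$ until…" assigns axis $i$ to all sites strictly between the two nearest stopping points on that line.

For each *label* $j\in\{-n,\dots,n\}$, let $\alpha_j=b+n+1+j\in(b,2b)$ and define

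$$Z_j=\{4b\pm\alpha_j\}+B\mathbb Z,\qquad D_j=\{x\in\mathbb Z^d:\text{at least two of }x_1,x_2,x_3\text{ lie in }Z_j\}.$$

The sets $D_j$ are disjoint, since any two pairs among three coordinates overlap. This is where the third dimension is essential.

Tile space by the cells $[0,B]^d+B\mathbb Z^d$. Choose a path of $2n-1$ distinct, successively adjacent cells in $[0,rB]^d$. Label them $-n<j<n$ in order, and repeat the pattern with period $rB$.

At the center of each labeled cell put a cube of half-side $b$, its *socket*. In coordinates $y$ centered there, the *port* is $be_3$ and the *gate* is $\alpha_j(e_1+e_3)$. A boundary site of the socket is a *tails* site if $|y_2|=b$. All its other boundary sites except the port are *heads* sites.

Each boundary site has a *destination* label. For the port it is $j$. For heads it is $j+1$ when $j$ is even and $j-1$ when $j$ is odd, and for tails it is the other neighbor of $j$. This alternation cancels a bias shared by all coins, in the spirit of von Neumann (1951). The axes are assigned as follows.

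1. **Output.** Start at a heads or tails site with destination $j'$. If $y_2=0$, take one step along axis 2. If now $\max(|y_1|,|y_2|)<b$, move along axis 1 until $|y_1|=b$. Then move along axis 3 until $|y_3|=\alpha_{j'}$, and along axis 1 until $|y_1|=\alpha_{j'}$. The chain is now in $D_{j'}$.
2. **Transport.** Consider a site of $D_j$, $|j|<n$, that is not a gate. If one of $x_1,x_2,x_3$ is outside $Z_j$, use that axis. Otherwise use the first axis, in the order $1,3,4,\dots,d,2$, in which the site differs modulo $rB$ from the gates of label $j$.
3. **Input.** From a gate, move along axis 1 until $y_1\in\{0,3b\}$. If $y_1=3b$, move along axis 2 until $|y_2|=\alpha_j$. If $y_1=0$, move along axis 3 until $y_3\in\{0,3b\}$. If then $y_3=3b$, move along axis 1 until $|y_1|=\alpha_j$ and along axis 2 until $|y_2|=\alpha_j$. The segment from the port to the center counts as one edge, and the step from the port has mean zero.
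4. **Start.** The sites $te_3$, $t>0$, have axis 3. From the origin, move along axis 1 until $x_1\in Z_0$, and then along axis 2 until $x_2\in Z_0$.
5. **Finish.** For $j=\pm n$, choose $a_j\in Z_j$ within $B$ of $\Lambda/2$, and note that $-a_j\in Z_j$. The *exit axis* is 1 for $j=n$ and 2 for $j=-n$. At a site of $D_j$ with one of $x_1,x_2,x_3$ outside $Z_j$, use that axis. Otherwise use the first non-exit axis with $|x_i|\ne a_j$, or the exit axis if there is none.

All remaining sites get axis 1. From inside $[-a_j,a_j]^d$, Rule 5 leads to one of the *corners* $\{\pm a_j\}^d$ without leaving that cube, and then along a straight line.

No site receives two axes. The tracks of Rules 1, 3 and 4 meet $\bigcup_jD_j$ only at gates and at their final endpoints. Rules 1 and 3 stay within $|y|_\infty\le3b$, whereas Rule 4 stays on cell faces. Heads and tails tracks have different values of $|y_2|$. Finally, the tracks of Rule 3 lie in the planes $y_2=0$, $y_1=3b$ or $y_3=3b$, which Rule 1 avoids outside the socket.

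From the center of a socket, the chain jumps to a boundary site according to a law $\nu$ common to all sockets. We call this a *toss*.

**Lemma 4.3** *Suppose $\nu$ gives probability at least $1/4$ to each of heads and tails, and its mean has norm at most $n^{-3}$. Start at the origin or at a boundary site, and stop on entering $D_n\cup D_{-n}$. For large $n$:*

1. *There is a function $U$ of the current label that is a martingale, with $U(0)=0$, $U(\pm n)=\pm1$, and increments at most $C/n$. The expected number of tosses is at most $Cn^2$.*
2. *Take a boundary site with destination $j'\ne\pm n$, and let $z'$ be the center with label $j'$ in the same copy of the path. The next toss occurs at $z'+rB\zeta$, where $\mathbf E|\zeta|^q\le C/r$ for each $q\ge1$.*
3. *With probability at least $1-n^{-10}$, the chain stays within $\Lambda/20$ of its start.*

**Proof:** Give $U$ increments proportional to $1/\nu(\text{heads})$ on the edges $\{2i,2i+1\}$ and to $1/\nu(\text{tails})$ on the other edges. Since $n$ is even, the stated normalization is possible. Each toss adds variance at least $c/n^2$, which proves part 1.

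Each pass through Rule 3 reaches the center with probability at least $1/9$, and otherwise returns to $D_{j'}$ in the same cell. Each pass through Rule 2 starts within $CB$ of a gate. After one move of length at most $B$, it runs at most one gambler's ruin per coordinate, on an interval of length $rB$. The far end is reached with probability at most $C/r$. The number of passes has a geometric tail, and part 2 follows.

By part 1 and the Markov property, there are at most $T=\lceil n^{2+\eta}\rceil$ tosses except with probability $Ce^{-cn^\eta}$. The positions at tosses form a martingale, apart from a drift of at most $n^{-3}$ per toss. By part 2, the increments have conditional $q$-th moments at most $CB^qr^{q-1}$. The Burkholder–Rosenthal inequality bounds the $q$-th moment of the largest displacement by

$$CB^q\big((Tr)^{q/2}+Tr^{q-1}\big)\le C\Lambda^qn^{-q\eta/2}.$$

Before the first toss and between tosses, the displacement is at most $CrB$ times the number of passes. Markov's inequality with large $q$ and a union bound give part 3. □

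### 4.4 REALIZING THE COUNTER WITH GAUSSIAN TYPES

Choose $\kappa$ large given $n$, and then $H$ large given $\kappa$. Below, $o(1)$ tends to zero when first $H\to\infty$ and then $\kappa\to\infty$, uniformly over all levels of the construction. Constants in $O(\cdot)$ may depend on $n$. Starred constants may depend on $n$ and $\kappa$, but not on $H$.

A coordinate is *slow* if its variance is 1 and *fast* if its variance is $\kappa$. Put $w=\kappa^{-2/3}$. A lattice with axes defines a diagonal covariance field by the following rule, stated in lattice units.

> Coordinate $i$ is slow exactly when $x_i$ is within $w$ of an integer, with one exception: if every coordinate is within $w$ of a site, the axis of that site is fast.

Define $L$ by $H=L^2\kappa^{-1}\ln\kappa$. Let $k$ be the largest integer for which $\ell_0:=L/(\Lambda(8\lambda)^k)\ge k$. Then $\ell_0=O(k)$ and $\ln L=O(k)$. A *coin of level $m$* is the cube $[-\Lambda,\Lambda]^d$ of the blueprint, drawn with spacing $\ell_m=\ell_0(8\lambda)^m$ and governed by the rule above. Its half-side is $L_m=\Lambda\ell_m$.

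- If $m\ge1$, each socket is a coin of level $m-1$. The smaller coin's rule takes over at depth greater than $w$, measured in the larger coin's units. Every lattice hyperplane of the larger coin is also one of the smaller coin.
- If $m=0$, the sockets are unused. From the origin we move along axis 1 until reaching $Z_{-n}$ on the left or $Z_n$ on the right, and then along axis 2 until reaching the same set. Each outcome has probability at least $0.4$. In addition, all coordinates are fast in the *slab* $\{-0.9\Lambda<x_3<-0.7\Lambda,\ |x|_\infty<\Lambda-\frac12\}$.

The world has a level-$k$ coin at each point of $4L\mathbb Z^d$. These are inserted like sockets into an outer lattice of spacing $L/b$, whose rule has no exception. The reward is 1 where $\operatorname{dist}(x_2,4L\mathbb Z)\le0.8L$, is 0 where this distance is at least $0.9L$, and is linear in between. Let $u$ be the normalized value.

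For the analysis, replace every coordinate increment larger than $k^{2/3}$ in absolute value by zero. The probability of a replacement is smaller than every power of $1/L$. The modified walk is a martingale whose increments are at most $k^{-1/3}$ lattice units in each coordinate. Under it, $u$ drifts by at most $2/H$ per step.

When studying a level-$m$ coin $Q$, we use its lattice units and call $\ell_m^2/\kappa$ steps one unit of time. *Near* means within $\rho=\kappa^{-1/2}$ in every coordinate. For the center of a socket, nearness is measured in the smaller coin's units. Let $\tau_Q$ be the first time the walk is near $\partial Q$. Define the *plates* of $Q$ and its padded oscillation by

$$P_1=\{x\in Q:|x_1|\ge\Lambda-\rho,\ |x_2|\le\tfrac34\Lambda\},\qquad P_2=\{x\in Q:|x_2|\ge\Lambda-\rho\},$$

$$\omega(Q)=\operatorname{osc}_Qu+\tfrac1{10}(L_m/L)^2.$$

Before $\tau_Q$, some coordinate is always fast, so $\mathbf E\tau_Q=O(1)$ time units. By the choice of $L$, the discount accumulated up to $\tau_Q$ is $1-o(1)$ in probability. Likewise, for every stopping time $\sigma\le\tau_Q$,

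$$u(x)=\mathbf E_xu(s_\sigma)+o(1)\,\omega(Q).\tag{9}$$

**Lemma 4.4** *The following hold in every coin, with error probabilities $o(1)$.*

1. *From any point of a socket $Q'$, the walk runs until $\tau_{Q'}$ and then comes near a boundary site, staying within $o(1)$ of $Q'$. This is a heads site if the position at $\tau_{Q'}$ is in $P_1(Q')$, and a tails site if it is in $P_2(Q')$.*
2. *From near a track site in $[-0.6\Lambda,0.6\Lambda]^d$, the walk comes near one of the two blueprint neighbors, with the blueprint probabilities. From near a corner of label $n$ or $-n$, it stops in $P_1$ or $P_2$, respectively.*
3. *Two walks started near the origin, or near the same corner, can be coupled to meet within time $o(1)$.*

**Proof:** Call the hyperplane $x_i=a$ *sticky* in a region if coordinate $i$ is slow there whenever $|x_i-a|\le w'=w/(8\lambda)$. Smooth $|x_i-a|$ within $w'/2$ of zero to a convex function with second derivative at most $C/w'$. In that region its drift per unit time is at most $C/(\kappa w')=O(\kappa^{-1/3})$. If the walk is stopped at a time $\sigma$ no later than its exit from the region, Doob's inequality gives

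$$\Pr\Big(\max_{t\le\sigma}|s_{t,i}-a|\ge v\Big)\le\frac{|s_{0,i}-a|+w'+O(\kappa^{-1/3})\,\mathbf E\sigma}{v}.\tag{10}$$

Thus a coordinate that comes within $o(1)$ of a sticky hyperplane stays within $o(1)$ of it, provided $\mathbf E\sigma=O(\kappa^{1/6})$.

For part 1, run from $\tau_{Q'}$ until the walk is near a site or at distance $1/(32\lambda)$ from $\partial Q'$. Every lattice hyperplane of $Q$ is sticky until then, since this region avoids the sockets, slab and exceptional zones of $Q'$. By (10), the normal coordinate stays at the wall and no coordinate moves more than two units. The walk must therefore stop near a site of the stated kind.

For part 2, use the tube of radius $1/(32\lambda)$ around the segment joining the two neighbors, and stop near either end. The transverse hyperplanes and the two end hyperplanes are sticky until then. This includes the segment through a port, because the smaller coin's sites $te_3$, $t>0$, have axis 3. By (10), the walk leaves the tube with probability $o(1)$. Optional stopping of the axial coordinate gives the probabilities of the two ends. From a corner, apply (10) to the transverse coordinates up to $\tau_Q$.

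For part 3, work in the unit cube around the site. There each coordinate transverse to the axis is an autonomous chain. Let $D$ be the difference between its two copies, in unscaled units. For symmetric increments $\xi$ with our tail bounds, the drift of $\sqrt{|D|}$ is at most $-\mathbf E\xi^2/(16|D|^{3/2})$ once $|D|>C_*$.

Use independent increments when $|D|>C_*$, a maximal coupling when $0<|D|\le C_*$, and equal increments when $D=0$. The maximal coupling succeeds with probability at least $c_*$. If $|D|>2w\ell_m$, one of the copies is fast. Otherwise $|D|^{3/2}\le3\ell_m^{3/2}/\kappa$. So, for a large $C_*'$, the function

$$\sqrt{|D|}+C_*'\mathbf 1\{D\ne0\}$$

has drift at most $-c\kappa\ell_m^{-3/2}$ per step until the copies meet or leave the cube. This takes expected time $O(\sqrt\rho)+o(1)$, during which the walks move $o(1)$ with probability $1-o(1)$. Once the transverse coordinates agree, the same argument couples the axial coordinate. □

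These error probabilities use only local properties of the smaller coins and the martingale property, so they do not accumulate across levels.

### 4.5 AMPLIFICATION

Let $W$ be the union of all slabs, and put

$$h=\mathbf 1_W\sum_{i=1}^d|\partial_{ii}G_{\kappa I}u|.\tag{11}$$

For a coin $Q$, define

$$\operatorname{gap}(Q)=\max\Big(\inf_{P_1}u-\sup_{P_2}u,\ \inf_{P_2}u-\sup_{P_1}u\Big).$$

**Lemma 4.5** *There is $c_0=c_0(d,\eta)>0$ with the following property. From any $x$ near the center of a level-$m$ coin $Q$, the walk stops in each plate with probability at least $0.3$, and*

$$\mathbf E_x\sum_{t<\tau_Q}\gamma^th(s_t)\ge\ell_0^{-3}(c_0n)^m\big(\operatorname{gap}(Q)-\omega(Q)/2\big).\tag{12}$$

**Proof:** We use induction on $m$. Write $\omega=\omega(Q)$. In proving (12), we may assume $\operatorname{gap}(Q)\ge\omega/2$.

*Base case.* The plate probabilities follow from Lemma 4.4. Let

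$$W'=\{|x_3+0.8\Lambda|\le\Lambda/20,\ |x|_\infty\le\Lambda-1\}.$$

Take $y\in W'$ with $|y_i|\le\Lambda/2$ for $i\ne3$, and draw the chords of $W'$ through $y$ along axes 1 and 2. From an end of chord $i$, coordinate $i$ is fast and one unit from the wall. With probability $1-C\Lambda^{-1/2}$, it reaches the wall within time $\Lambda$, before any other coordinate moves $\Lambda/20$. By (9), $u$ at that end is within $\omega/10$ of the interval spanned by its values on $P_i$.

In the slab, $|u-G_{\kappa I}u|\le1/H=o(1)\omega$. Compare $G_{\kappa I}u(y)$ with its linear interpolations along the two chords, and integrate over $y$. With volume measured in lattice units, this gives

$$\int_{W'}h\ge c_*\ell_0^{-2}\big(\operatorname{gap}(Q)-\omega/3\big).$$

Consider for a moment the untruncated walk. Add a constant drift that carries $x$ to $-0.8\Lambda e_3$ in unit time. The drifted walk stays within $\Lambda/50$ of this motion with probability at least $1/2$, and the change of law has relative entropy at most $C_*$. The original walk therefore does the same with probability at least $c_*$.

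Inside the slab the walk is sampled Brownian motion. One time unit later, its density on $W'$, killed on leaving the slab, is at least $c_*$. This proves (12) for large $H$. The truncation error is absorbed by the slack $\omega/6\ge L^{-2}/60$.

*Inductive step.* Define $\nu$ by starting at the center of a socket and conditioning on success in Lemma 4.4(1). This law is the same for all sockets. By induction and optional stopping, it satisfies the hypotheses of Lemma 4.3. By Lemma 4.4(3), it also describes, up to $o(1)$, every start near the center.

The walk thus follows each finite blueprint path in $[-0.6\Lambda,0.6\Lambda]^d$ with the correct probability up to $o(1)$. The number of blueprint steps needed to reach a corner is tight uniformly in $\nu$. Lemma 4.3 now shows that each plate has probability at least $\frac12-n^{-10}-o(1)$.

Let $M_\pm$ interpolate $u$ multilinearly between the corners of label $\pm n$, and extend it to $\mathbb R^d$ by projection onto their cube. It is $C\omega/\Lambda$-Lipschitz. Let $f(z)$ be the expected value of $M_\pm$ at the point where the infinite blueprint, started at $z$, enters $D_{\pm n}$. Multilinear functions are martingales under Rule 5. So (9) and Lemmas 4.3(3) and 4.4 give

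$$|u(x')-f(z)|\le2n^{-10}\omega\tag{13}$$

whenever $x'$ is near a socket boundary site $z$ within $\Lambda/10$ of the origin.

Consider a socket $Q'$ of label $j$. For $j'\in\{j-1,j,j+1\}$, let $F_{j'}$ be $f$ at the center of label $j'$ in the same copy of the path. If $j'=\pm n$, use $M_\pm$ at the center of $Q'$ instead. By periodicity, a translation by $rB\zeta$ changes $f$ by at most $C\omega r|\zeta|/\lambda$. Lemma 4.3(2) therefore shows that $f$ is within $C\omega/\lambda$ of $F_{j'}$ at every boundary site with destination $j'$. For $j'=\pm n$, this follows directly from the Lipschitz bound.

Averaging over $\nu$ shows that $F_j$ is within $C\omega/\lambda$ of the interval between $F_{j-1}$ and $F_{j+1}$. Put $g(Q')=|F_{j+1}-F_{j-1}|$. For sockets centered within $\Lambda/20$ of the origin, (9), (13) and Lemma 4.4(1) give

$$\operatorname{gap}(Q')\ge g(Q')-C\omega/\lambda,\qquad \omega(Q')\le g(Q')+C\omega/\lambda.\tag{14}$$

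Along the stopped blueprint from the origin, $f$ and $U$ are bounded martingales. The terminal value of $U$ is a fair sign. By Lemma 4.4(2), the ranges of $M_+$ and $M_-$ are separated by $\operatorname{gap}(Q)-o(1)\omega$. Since $U$ changes only at tosses, orthogonality of martingale increments gives

$$\tfrac12\operatorname{gap}(Q)-o(1)\omega\le|\mathbf E[U_{\rm end}f_{\rm end}]|\le\frac Cn\,\mathbf E\sum_{\rm tosses}\big(g(Q')+C\omega/\lambda\big).$$

There are at most $Cn^2$ tosses in expectation, and $n/\lambda\to0$. Tosses after the chain first moves $\Lambda/20$ contribute at most $Cn^{-8}\omega$ to the sum. Combining these facts with (14), for large $n$ the earlier tosses satisfy

$$\mathbf E\sum_{\rm tosses}\big(\operatorname{gap}(Q')-\omega(Q')/2\big)^+\ge2c_0n\operatorname{gap}(Q).$$

The walk realizes this expectation, including discounting, up to a loss of $o(1)\omega$. Its tosses occupy disjoint time intervals. Applying the induction hypothesis to each of them proves (12). □

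**Proposition 4.6** *Let $d\ge3$ and $\eta\in(0,1)$. For suitable $n$ and $\kappa$ and all large $H$, the world above satisfies*

$$\inf_s\mathbf E_s\sum_t\gamma^th(s_t)\ge H^{d/(2d+1)-\eta}.$$

**Proof:** Start in a plate of a level-$k$ coin, and use the units of the outer lattice. Its hyperplanes are sticky along the wall. By (10), with probability $1-o(1)$ the normal coordinate stays at the wall for time $\kappa^{1/6}$, and no coordinate moves more than two units. The horizon $H$ is only $b^2\ln\kappa$ time units. Hence $u=1-o(1)$ on $P_1$ and $u=o(1)$ on $P_2$, so $\operatorname{gap}(Q)-\omega(Q)/2\ge0.4$.

The change of law in the base case, applied over a sufficiently short fixed time, brings the walk from any state to near the center of such a coin with probability $c_*$. Lemma 4.5 then gives the lower bound $c_*\ell_0^{-3}(c_0n)^k$. Undoing the truncation changes this negligibly.

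Since $H=k^{O(1)}(8\lambda)^{2k}$, the exponent of $H$ in this bound tends to $\ln(c_0n)/(2\ln8\lambda)$. As $n\to\infty$, that ratio tends to $1/(2+1/d+2\eta)$, which exceeds $d/(2d+1)-\eta$. □

### 4.6 SAMPLE COMPLEXITY

**Lemma 4.7** *Consider a chain with diagonal covariances whose entries lie in $\{1,\kappa\}$, where $\kappa\ge2$. Let $\Sigma=\kappa I$ on $W$, define $h$ by (11), and suppose $\inf_s\mathbf E_s\sum_t\gamma^th(s_t)\ge S$. If $\epsilon\le c\min(S^2,HS)$, then there are two MDPs, with two actions, at most $2^{d+1}$ types and covariances in $\mathcal C_{\kappa+1}$, on which learning with $\delta=1/3$ requires $cH^2S^2/\epsilon^2$ samples under either criterion of Section 3.*

**Proof:** Split $W$ into types according to the signs $\sigma_i$ of $\partial_{ii}G_{\kappa I}u$. Action 0 follows the given chain. So does action 1, except on $W$, where its covariance is $\kappa I+\theta\operatorname{diag}(\sigma)$. The two MDPs have $\theta=\pm\Delta$, with $\Delta=12\epsilon/(HS)\le1$.

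Fix any policy $\pi$, possibly randomized and history-dependent. The second derivative in $\theta$ of the density of a $t$-step trajectory has $L^1$ norm at most $Ct$, because its score is a martingale. Hence $|\partial_\theta^2V^\pi_\theta|\le CH^2$. At $\theta=0$ all policies have value $Hu$, so

$$V_\theta^\pi(s)=Hu(s)+\frac{\theta\gamma H}{2}\,\mathbf E_s^\pi\sum_t\gamma^t\mathbf 1\{a_t=1\}h(s_t)+O(\theta^2H^2),$$

with the expectation taken at $\theta=0$. Compare $\pi$ with always playing 1 when $\theta=\Delta$, and with always playing 0 when $\theta=-\Delta$. At every state, its two losses sum to at least

$$\Delta HS/4-C\Delta^2H^2>2\epsilon.$$

No policy is therefore $\epsilon$-optimal in both MDPs at any state.

Each observed transition contributes at most $C\Delta^2$ to the relative entropy between the two worlds. With $T\le c/\Delta^2$ samples per pair, or $T$ online steps, their laws are within $1/4$ in total variation. A learner that returns a policy thus fails in one world with probability at least $3/8$.

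For an online learner, each history determines a continuation policy, and this policy is a mistake in at least one world. In one of the worlds it therefore makes $T/2$ mistakes with probability at least $3/8$. □

**Theorem 4.8** *Consider typed MDPs with dynamics (1), and let $\epsilon\le1$ and $\delta\le1/3$.*

1. *For every $d$ and $\kappa$, with probability $1-\delta$ Algorithm 1 returns a policy that is $\epsilon$-optimal at every state, provided*

$$N\ge\frac{C\ln(K/\delta)}{\epsilon^2}\cdot\begin{cases}H^2,&d\le2,\\ H^{3-1/(2d+1)}(\ln eH)^C,&d\ge3.\end{cases}$$

2. *For every $d$ and $\eta>0$, there are $\kappa,c,H_0$ such that, for $H\ge H_0$ and $\epsilon\le c$, every learner requires*

$$N\ge\frac{c}{\epsilon^2}\cdot\begin{cases}H^2,&d\le2,\\ H^{3-1/(2d+1)-\eta},&d\ge3.\end{cases}$$

*The hard MDPs have two actions, at most $2^{d+1}$ types, diagonal covariances and a Lipschitz reward. The same lower bounds hold for the number of timesteps at which an online learner is not $\epsilon$-optimal.*

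**Proof:** By Bernstein's inequality and a union bound, all covariance estimates are within $\Delta=C\sqrt{\ln(K/\delta)/N}$ of the truth with probability $1-\delta$. Projection does not increase the error. By (3) and Propositions 4.1 and 4.2, every stationary policy has its value estimated within $\epsilon/2$. This proves part 1.

For $d\ge3$, part 2 follows from Lemma 4.7 and Proposition 4.6, with $\eta/2$ in place of $\eta$. For $d\le2$, take $\Sigma=2I$, $W=\mathbb R^d$ and $R(x)=\frac12(1+\cos(x_1/\sqrt H))$. Then

$$u(x)=\frac12+\frac{1-\gamma}{2(1-\gamma e^{-1/H})}\cos(x_1/\sqrt H),$$

so $h(x)\ge c|\cos(x_1/\sqrt H)|/H$. For $t\ge H$, we have $\mathbf E|\cos(s_{t,1}/\sqrt H)|\ge c$ from every start. Lemma 4.7 therefore applies with $S=c$. □

## 5 CONCLUSION

We have determined the horizon exponent for learning the noise in typed Gaussian worlds with zero offsets. It equals 2 in dimensions one and two, and $3-1/(2d+1)$ in every dimension $d\ge3$. The problem is thus polynomially easier in the horizon than learning a finite MDP, but from dimension three onward the arrangement of the types carries a polynomial cost of its own.

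The condition number in our construction grows as $\eta\to0$, and we have not determined the exponent for each fixed $\kappa$. Our upper bounds concern samples per type–action pair and assume exact planning. The optimal number of online mistakes may be larger than the lower bound proved here.
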